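# A Phase Transition in the Typical Convergence Rate of Frank–Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, strongly convex objective on a $p$-uniformly convex set, the Frank–Wolfe (FW) algorithm has error $O(T^{-p/(p-1)})$. Halbey, Roux and Pokutta showed that this rate is attained on the planar $\ell_p$ ball when $p\ge3$ and the initial point is chosen carefully. We determine the rate on their instance from almost every initial point, for every $p>2$, and find a phase transition at $p=3$. For $p\ge3$, almost every run has the worst-case rate, with one universal constant. For $2<p<3$, slow runs exist but form a null set, and almost every run converges at the faster rate $T^{-2p/(p-1)^2}$ up to logarithms. This speedup does not extend to general sets. For every $p\ge2$, including the strongly convex case, we construct a set in $\mathbb R^3$ on which an open set of initial points has the worst-case rate. The proofs identify rescaled FW with Newton's method for an equation that has no root.

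## 1 Introduction

The Frank–Wolfe algorithm (Frank and Wolfe, 1956) addresses the problem
$$\min_{x\in\mathcal C}f(x),$$
where $f$ is smooth and convex and the compact convex set $\mathcal C\subset\mathbb R^d$ is available through a linear minimization oracle (LMO).

Curvature of $\mathcal C$ improves the basic $O(1/T)$ guarantee. For strongly convex $f$, the error is $O(T^{-2})$ on strongly convex sets (Garber and Hazan, 2015) and $O(T^{-p/(p-1)})$ on $p$-uniformly convex sets (Kerdreux et al., 2021). Matching planar examples were given for $p=2$ by Halbey et al. (2026a) and for $p\ge3$ by Halbey et al. (2026b).

Both examples use specially chosen initial points, and both papers report faster convergence from generic ones. This leaves open whether the lower bounds describe FW as it is actually run. Halbey et al. (2026b) also observed irregular dynamics for $2<p<3$, where their argument does not apply.

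We give a global analysis of their example. The faster generic convergence turns out to be temporary for $p\ge3$ and permanent for $p<3$.

**Contributions.**

- For $p\ge3$, almost every initial point in the planar $\ell_p$ ball yields the error $(A_p+o(1))T^{-p/(p-1)}$, with an explicit $A_p$ (Theorem 3(i)).
- For $2<p<3$, the typical error has order $T^{-2p/(p-1)^2}$, while the worst-case order is still $T^{-p/(p-1)}$ (Theorem 3(ii), (iii)).
- For every $p\ge2$, there is a fixed instance on which uniformly random initialization does not improve the order of the expected error. On the $\ell_p$ ball in $\mathbb R^d$ with $p>3$, an open set of runs has error $(d-1)^{(p-2)/(p-1)}$ times that of the planar runs (Theorem 4).

**Related work.** Table 1 compares the results for exact line search.

*Upper bounds.* Other LMO methods are faster than FW. Grimmer and Liu (2026) and Pokutta (2026b) obtain the optimal high-dimensional rate $T^{-4}$ on strongly convex sets, and the latter also treats uniformly convex sets. Our subject is the unmodified algorithm.

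*Lower bounds.* The closest work is Halbey et al. (2026b). The planar instance, the scaling of the coordinates, the expansion (8) and the local stability of the slow trajectory are due to them. For $p=2$, Pokutta (2026a) studies the linearized sensitivity of the slow trajectories of Halbey et al. (2026a). These analyses concern neighborhoods of particular trajectories.

*Adjacent settings.* Akaike (1959) and Pronzato et al. (2000) studied renormalized gradient methods as dynamical systems. Our limit map is the step of Polyak (1969) with an underestimated optimal value, which can cycle (Orabona and D'Orazio, 2025). We control its perturbations using bounded distortion (Rényi, 1957) along an invariant family of curves, following the idea of standard pairs (Chernov and Dolgopyat, 2009). All the dynamical estimates we need are proved here.

**Table 1.** Rates for strongly convex objectives. UC means uniformly convex.

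| Work | Set | Initial points | Error |
|---|---|---|---|
| Kerdreux et al. (2021) | any $p$-UC set | all | $O(T^{-p/(p-1)})$ |
| Halbey et al. (2026a) | disc | chosen for each horizon | $\Omega(T^{-2})$ |
| Halbey et al. (2026b) | planar $\ell_p$, $p\ge3$ | near a special curve | $\sim A_pT^{-p/(p-1)}$ |
| Theorem 3(i) | planar $\ell_p$, $p\ge3$ | almost all | $\sim A_pT^{-p/(p-1)}$ |
| Theorem 3(ii) | planar $\ell_p$, $2<p<3$ | almost all | $T^{-2p/(p-1)^2+o(1)}$ |
| Theorem 4(i) | a $p$-UC set in $\mathbb R^3$, $p\ge2$ | an open set | $\Theta(T^{-p/(p-1)})$ |

**Preliminaries.** We write $|\cdot|$ for the Euclidean norm, $B_p$ for the unit $\ell_p$ ball, and $h_t=f(x_t)-\min_{\mathcal C}f$. A superscript $+$ marks the value after one step. We write $a\asymp b$ when $a/b$ lies between positive constants. Throughout,
$$q=\frac p{p-1},\qquad \nu=q-1=\frac1{p-1},\qquad \kappa=\frac2q .$$
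A set is *$p$-uniformly convex* if, for some $\mu>0$, it contains the ball of radius $\mu\theta(1-\theta)|x-x'|^p$ around $\theta x+(1-\theta)x'$ for all its points $x,x'$ and all $\theta\in[0,1]$.

## 2 Typical rates on the planar $\ell_p$ ball

We study the problem
$$\min_{x\in\mathcal C}\ |x-e_1|^2,\qquad e_1\in\partial\mathcal C, \tag{1}$$
mainly for $\mathcal C=B_p\subset\mathbb R^2$. From $x_t$, FW computes $v_t\in\arg\min_{v\in\mathcal C}\langle\nabla f(x_t),v\rangle$ and moves to the minimizer of $f$ on $[x_t,v_t]$. For (1), the short-step rule with $L=2$ gives the same iterates. The error $h_t$ decreases to zero.

### 2.1 Construction of the limit map

We set up the coordinates in a generality that also covers Section 3. Let $p\ge2$. Let $N:\mathbb R^{d-1}\to\mathbb R$ be convex and positively homogeneous, and positive and $C^1$ away from zero. Let $\mathcal C_N$ be the body with support function
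$$\sigma(s,\rho)=\bigl(|s|^q+N(\rho)^q\bigr)^{1/q}.$$
The choice $N=\|\cdot\|_q$ gives $B_p$. For $x\ne e_1$, define
$$e_1-x=u\,(1,\rho),\qquad c=u(1+|\rho|^2),\qquad y=\rho/c^{1/q}.$$
Then $h=uc$. The variable $c$ measures the scale of the error, and $y$ is its rescaled direction. Put
$$P(y)=1+\frac{N(y)^q}{q},\qquad \Phi(y)=y-\frac{P(y)}{|\nabla P(y)|^2}\nabla P(y).$$
Thus $\Phi$ is the Newton step for the equation $P=0$, which has no solution.

**Proposition 1.** *As $c\to0$, uniformly for $y$ in compact sets not containing zero,*
$$y^+=\Phi(y)+o(1),\qquad (h^+)^{-1/q}-h^{-1/q}=\tfrac1q|\Phi(y)-y|^2+o(1). \tag{2}$$

On the planar ball, symmetry lets us replace $y$ by $|y|$. The limit map becomes $y\mapsto|F(y)|$, where
$$F(y)=y^{-\nu}-y/p .$$
Its fixed point is $y^*=(p/(p+1))^{1/q}$, and $F'(y^*)=-2\nu$. If $y_t\to y^*$, then summing (2) gives
$$h_T\sim A_pT^{-q},\qquad A_p=\Bigl(\frac{p+1}p\Bigr)^2\Bigl(\frac q4\Bigr)^q. \tag{3}$$

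The key to the global dynamics is to measure length by $dy/P(y)$. In this metric, the limit map stretches by the factor $E(y)=|F'(y)|P(y)/P(F(y))$.

**Lemma 2.** *For $p>2$ and $y>0$, we have $E(y)\ge 2/(p-1)$, with equality only at $y^*$.*

*Proof.* Put $\tau=F(y)/y=y^{-q}-1/p>-1/p$. Then $|F'|=\nu(1+\tau)$ and $P(y)=y^q(1+\tau)$, so
$$E=\frac{\nu(1+\tau)^2}{\tau+1/p+|\tau|^q/q}. \tag{4}$$
Young's inequality gives $|\tau|^q/q\le\tau^2/2+1/q-1/2$. The denominator is therefore at most $(1+\tau)^2/2$, with equality only at $\tau=1$. ∎

Hence, as soon as the fixed point loses stability, the limit map is expanding everywhere.

### 2.2 Establishing the phase transition

The following heuristic predicts the rate for $p<3$. Expansion spreads out $y_t$, so its smallest value in $T$ steps is about $1/T$. By (2), a step from a small $y$ adds about $y^{-2\nu}$ to $h^{-1/q}$. Since $2\nu>1$, the single best step gains more than $T$ ordinary steps. This suggests $h_T\approx T^{-\alpha}$, where
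$$\alpha=2\nu q=\frac{2p}{(p-1)^2}.$$

**Theorem 3.** *Run FW on (1) with $\mathcal C=B_p\subset\mathbb R^2$.*

*(i) If $p\ge3$, then $h_T\sim A_pT^{-p/(p-1)}$ for Lebesgue-almost every $x_0\in B_p$.*

*(ii) If $2<p<3$, then for almost every $x_0\in B_p$ and all sufficiently large $T$,*
$$(T\log^2T)^{-\alpha}\le h_T\le(T/\log^2T)^{-\alpha}.$$
*If $x_0$ is drawn from any distribution with a density, then for each $\delta>0$ there is an $M$ such that*
$$\mathbb P\bigl(M^{-1}\le T^\alpha h_T\le M\bigr)\ge1-\delta\qquad\text{for all }T\ge1.$$

*(iii) If $2<p<3$, some $x_0\in B_p$ still satisfies $h_T\sim A_pT^{-p/(p-1)}$.*

For example, at $p=5/2$ the worst-case exponent is $5/3$ and the typical exponent is $20/9$. As $p\downarrow2$, the typical exponent tends to $4$, the value seen numerically on the disc by Halbey et al. (2026a).

Part (i) is consistent with the faster generic runs reported by Halbey et al. (2026b). Early large steps add an offset to $h_t^{-1/q}$, and the later linear growth needs time to dominate it.

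The theorem holds in every dimension for the sets $\{|x_1|^p+|(x_2,\dots,x_d)|^p\le1\}$, because every run stays in a plane through the first axis. It also transfers to the objectives $|x-e_1|^{1/\theta}$, $0<\theta\le1/2$, which have the same line-search iterates.

The proof cannot rely on the limit map alone. The steps that determine the rate in (ii) reduce the error by a constant factor, and (2) fails for them. We therefore follow curves of initial points under the exact two-dimensional update.

At $p=3$ there is a further difficulty. The point $y^*$ weakly repels the limit dynamics, and FW is trapped only in a shrinking window of width about $\sqrt c$. We show that almost every run hits this window.

## 3 Extension to higher dimensions

Theorem 3 might suggest that random initialization always helps when $p<3$. In dimension three, however, $y$ can circle around the origin and avoid the region where large gains occur.

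**Theorem 4.** *Run FW on (1).*

*(i) For every $p\ge2$, there are a $p$-uniformly convex body $\mathcal C\subset\mathbb R^3$ and a nonempty open set of initial points for which*
$$h_T\sim(q/4)^q\,T^{-p/(p-1)}.$$

*(ii) For $p>3$ and $\mathcal C=B_p\subset\mathbb R^d$, there is a nonempty open set of initial points for which*
$$h_T\sim(d-1)^{(p-2)/(p-1)}A_p\,T^{-p/(p-1)}.$$

By Fatou's lemma, a uniformly random initial point gives $\mathbb Eh_T=\Omega(T^{-p/(p-1)})$ on these instances. In particular, the $T^{-2}$ rate of Garber and Hazan is tight on average for one fixed strongly convex set.

## 4 Conclusion

On the planar $\ell_p$ ball with $p>2$, the typical convergence exponent of FW for problem (1) is
$$\max\Bigl\{\frac p{p-1},\ \frac{2p}{(p-1)^2}\Bigr\}.$$
The number $2/(p-1)$ governs both the stability of the slow trajectory and the integrability of the gain per step. This is why the transition occurs at $p=3$.

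**Open questions.** Theorem 4 concerns open sets of initial points. The almost-everywhere rate on $B_p\subset\mathbb R^d$ for $d\ge3$ remains open, as does the rate on general ellipsoids. We also expect, but have not proved, that $T^\alpha h_T$ converges in distribution in Theorem 3(ii).

## Appendix A. Proofs

### A.1 The exact update

**Proof of Proposition 1.** Put $\varphi(\rho)=\sigma(1,\rho)-1$ and $\beta=\langle\rho,\nabla\varphi\rangle-\varphi$. The LMO returns $v=\nabla\sigma(1,\rho)=(1-\beta,\nabla\varphi)$. With $R=e_1-x$ and $D=v-x$,
$$D=(u-\beta,\ \nabla\varphi+u\rho),\qquad \langle R,D\rangle=u(c+\varphi).$$
Since $\langle v-e_1,R\rangle\ge0$, we have $|D|^2-\langle R,D\rangle=\langle v-e_1,v-e_1+R\rangle\ge0$. So the step size $\gamma=\langle R,D\rangle/|D|^2$ lies in $(0,1]$, and $R^+=R-\gamma D$ is the projection of $R$ onto $D^\perp$.

In the stated limit, $u-\beta=O(c)$ and
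$$u\sim c,\qquad c+\varphi\sim cP(y),\qquad \nabla\varphi+u\rho=c^{1/p}(\nabla P(y)+o(1)).$$
Hence $\gamma\sim c^\kappa P/|\nabla P|^2$. It follows that $u^+\sim u$ and $\rho^+=c^{1/q}(\Phi(y)+o(1))$, which proves the first formula. The second follows from $h^{-1/q}\sim c^{-\kappa}$ and
$$1-\frac{h^+}{h}=\frac{\langle R,D\rangle^2}{|R|^2|D|^2}\sim c^\kappa\frac{P^2}{|\nabla P|^2}.\qquad∎$$

Until Section A.5, let $\mathcal C=B_p\subset\mathbb R^2$ with $p>2$. We replace $\rho$ by $|\rho|$ and write $z=y^q$ and $\lambda=\log c$. Constants $C$ depend only on $p$ and may change between lines. Here
$$\varphi'=\rho^\nu(1+\rho^q)^{-1/p},\qquad \beta=1-(1+\rho^q)^{-1/p}.$$
Define
$$g(\rho)=\frac\beta{\varphi'}=\frac{(1+\rho^q)^{1/p}-1}{\rho^\nu},\qquad k(\rho)=\frac{1+\rho g(\rho)}{1+\rho^2}.$$

**Lemma 5.** *For $\rho>0$ we have $\rho^+=|\tilde\rho|$, where*
$$\tilde\rho=g\,\frac{1-u/\beta}{1+u\rho/\varphi'},\qquad c^+=u(1+\rho\tilde\rho)=\frac{c\,k}{1+u\rho/\varphi'}. \tag{5}$$
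*Moreover $g'>0$, $g\le\min\{1,\rho/p\}$, $k<1$ and $k'\le0$. In particular, $c$ decreases.*

*Proof.* The vector $(1,\tilde\rho)$ spans $D^\perp$, and projecting $R$ onto it gives (5). Since $g=\rho-\varphi/\varphi'$, we have $g'=\varphi\varphi''/\varphi'^2>0$. Subadditivity of the $p$-th root gives $g\le1$. Its concavity shows that $g/\rho$ decreases from $1/p$. Finally, $k=1-\frac{\rho^2}{1+\rho^2}(1-g/\rho)$. ∎

Write $O_2(\varepsilon)$ for a function that is $O(\varepsilon)$ together with its first and second derivatives. Unless stated otherwise, derivatives are taken in $(\log\rho,\lambda)$. The explicit formulas give
$$\begin{aligned}\log g&=\log(\rho/p)+O_2(\rho^q),&\log k&=O_2(\rho^2)&&(\rho\le1),\\ \log g&=O_2(\rho^{-\nu}),&\log k&=-\log\rho+O_2(\rho^{-\nu})&&(\rho\ge1),\end{aligned}\tag{6}$$
and, for all $\rho>0$,
$$u/\beta=O_2(c+1/z),\qquad u\rho/\varphi'=O_2(c). \tag{7}$$

Now let $y$ range over a compact subset of $(0,\infty)$, and substitute $\rho^q=cy^q$ and $\rho^2=c^\kappa y^2$ in (5). Then $\tilde y=\tilde\rho/(c^+)^{1/q}$ and $\lambda^+-\lambda$ become analytic functions of the three variables $y,c,c^\kappa$ near $c=0$. Expanding gives
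$$-\tilde y=F(y)+cG(y)+O(c^\kappa),\qquad \lambda^+-\lambda=O(c^\kappa),\qquad G(y)=\frac yp+\frac{p-1}{2p^2}y^{q+1}. \tag{8}$$
In particular, $(y,\lambda)\mapsto(-\tilde y,\lambda^+)$ differs from $(F(y),\lambda)$ by $o(1)$ in $C^2$ as $c\to0$.

Call a step with $\rho>0$ a *flip* if $\beta<u$, and a *drift* if $\beta>u$. Flips are the steps at which the second coordinate of the iterate changes sign. If $\beta=u$, then $\rho^+=0$, and the run terminates at $e_1$ one step later.

A drift has $\rho^+\le\min\{1,\rho/p\}$. A drift with $\rho\le1$ also satisfies
$$z\ge p/2,\qquad z^+\le\tfrac23z. \tag{9}$$
The first bound follows from $c/2\le u<\beta\le\rho^q/p$. For the second, put $\ell=\rho^+/\rho\le1/2$. Then $z^+/z=\ell^q(1+\rho^2)/(1+\ell\rho^2)\le2\ell/(1+\ell)$.

Let
$$\Sigma=\{\rho>0,\ \beta<u,\ c<c_0\}.$$
The small constant $c_0$ is chosen after all other constants. Points of $\Sigma$ are feasible and satisfy
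$$\rho^q=O(c),\qquad \log(\beta/u)=\log(z/p)+O_2(c). \tag{10}$$
Thus $y<p^{1/q}+o(1)$ on $\Sigma$.

**Lemma 6.** *Preimages of null sets under a FW step are null. Terminating runs start in a null set, and every other run visits $\Sigma$ infinitely often, with $c_t\to0$.*

*Proof.* The map $(\rho,c)\mapsto(\tilde\rho,c^+)$ is analytic on $(0,\infty)^2$. By (8), its Jacobian determinant is not identically zero, so it vanishes only on a null set. This proves the first claim. Terminating runs start in preimages of the axis $\rho=0$, which proves the second.

By (9), there is no infinite sequence of consecutive drifts. At flips, $\beta<u\le\sqrt h\to0$, so $\rho$ and $c$ tend to zero along them. ∎

A *return* is a flip from $\Sigma$ together with all the drifts, possibly none, that directly follow it.

**Lemma 7.** *Consider a return starting at $(y,c)$, and put $r=c^{1/q}y^{-\nu}$. It has $O(1+|\log y|)$ steps, and $\asymp\log(1/y)$ steps when $y$ is small. The total decrease $\Delta$ of $\lambda$ satisfies*
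$$\Delta\le Cr^2,\qquad \Delta=\log(1+r)+O(1). \tag{11}$$

*Proof.* Index the states by $0,1,\dots$. By (5), the flip decreases $\lambda$ by $O(c^\kappa)\le Cr^2$. It gives $\rho_1\le Cr$, and $\rho_1\asymp r$ when $y\le1$.

A drift decreases $\lambda$ by $-\log k+\log(1+u\rho/\varphi')$. Here $u\rho/\varphi'\le\min\{\rho^2,Cc\}$. Since $\rho_2\le\min\{1,\rho_1\}$ and the later $\rho_i$ decay geometrically, (6) gives (11).

For small $y$ we have $z_1\asymp y^{-q\nu}$. If $\rho_1\ge1$, then $z_2\asymp\rho_1/c$, which lies between $z_1^{1/q}$ and $z_1$ up to constants. When $\rho\le1$ and $z$ is large, (5)–(7) and (9) give $z/C\le z^+\le\frac23z$. The bounds on the number of steps follow. ∎

### A.2 Long sequences of flips

**Lemma 8.** *If $p\le3$, then $F(F(y))-y$ has the sign of $y-y^*$ on $(0,p^{1/q})$.*

*If $p>3$, there is a compact interval $J$ with $y^*$ in its interior and the following properties. The $F$-orbits from $J$ stay in a compact subset of $(0,p^{1/q})$ and converge uniformly to $y^*$. Outside the interior of $J$, we have $E>1$.*

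*Proof.* Let $\tau=F(y)/y>0$. This is decreasing in $y$ and equals $1$ at $y^*$. We have $F(F(y))/y=(\tau^{-\nu}(p\tau+1)-\tau)/p$. Hence $F(F(y))-y$ has the sign of
$$\psi(\tau)=\log\frac{p\tau+1}{p+\tau}-\nu\log\tau .$$
This function satisfies $\psi(1/\tau)=-\psi(\tau)$, and $\psi'$ has the sign of $(p-1)^2\tau-(1+\tau)^2$. For $p\le3$ it is strictly decreasing, which proves the first claim.

Let $p>3$. On $(1,\infty)$, the function $\psi$ first increases and then decreases to $-\infty$. It has one zero $\tau_*>1$, and $(1+\tau_*)^2>(p-1)^2\tau_*$. The values $\tau_*^{\pm1}$ correspond to a 2-cycle of $F$. Between these two points, the increasing map $F\circ F$ moves every point toward $y^*$. So this open interval is invariant, and its compact subsets are attracted uniformly to $y^*$.

At both endpoints, $\tau^\nu=(p\tau+1)/(p+\tau)$, and (4) becomes
$$E=\frac{\nu(1+\tau)(p+\tau)}{p\tau+1}.$$
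This exceeds $1$ exactly when $(1+\tau)^2>(p-1)^2\tau$, which holds for $\tau=\tau_*^{\pm1}$.

For $\tau>0$, the derivative $dE/d\tau$ has the sign of $(\tau-\tau^\nu)+(2/q-1)(\tau^q-1)$, and hence of $\tau-1$. So a sufficiently large compact subinterval $J$ has the required properties in the range $\tau>0$.

Finally, let $\tau=-s$ with $0\le s<1/p$. Since $p^\nu\ge1+\nu\log p\ge q$, we have $s^q\le s/q$. Also $1-q^{-2}\ge\nu$, because $\nu\le1/2$. The numerator of (4) therefore exceeds its denominator by at least
$$\nu(1-s)^2-1/p+\nu s=\nu(1/p-s+s^2)>0.\qquad∎$$

For $p=3$ we need the next order. Put $\eta=y-y^*$ and $b=1/(3y^{*2})$. At $y^*$,
$$F'=-1,\quad F''=\frac1{y^*},\quad F'''=-\frac5{2y^{*2}},\quad G=\frac{5y^*}{12},\quad G'=\frac{13}{24}.$$
Compose (8) with itself. The terms in $\eta^2$, $c$ and $c^{4/3}$ cancel because $F'=-1$. The coefficient of $\eta^3$ is $-F''^2/2-F'''/3=b$, and that of $c\eta$ is $-2G'-F''G=-3/2$. Thus two steps give
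$$\eta^{++}=\eta+b\eta^3-\tfrac32c\eta+O\bigl(\eta^4+c\eta^2+c^{4/3}|\eta|+c^2\bigr),\qquad \lambda^{++}=\lambda+O(c^{4/3}). \tag{12}$$
The remainders are convergent power series in $\eta,c,c^{4/3}$. Their derivatives in $(\log|\eta|,\lambda)$ therefore obey the same bounds.

**Lemma 9.** *Consider runs starting in $\Sigma$.*

*(a) If $p\le3$, a run consisting only of flips has $y_t\to y^*$.*

*(b) Let $p=3$. If $b\eta^2\le c$, only flips follow. If $b\eta^2\ge3c$, at most $O(\eta^{-2})$ consecutive flips follow.*

*(c) Let $p>3$. If $y\in J$, only flips follow and $y_t\to y^*$. The runs that consist only of flips and avoid $J$ start in a null set.*

*Proof.* By Lemma 7, $y$ is bounded below at any flip that is followed by another flip. So (8) applies to such steps.

(a) Fix $\delta>0$. By Lemma 8, once $c$ is small, two flips from $|y-y^*|\ge\delta$ increase $|y-y^*|$ by a fixed amount. This can happen only boundedly often in a row.

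(b) If $b\eta^2\le c$, then (12) gives
$$|\eta^{++}|\le\sqrt{c/b}\,\bigl(1-c/2+O(c^{4/3})\bigr)\le\sqrt{c^{++}/b},$$
so the condition persists. If $b\eta^2\ge3c$ and $|\eta|$ is below a small constant, then $|\eta^{++}|\ge|\eta|(1+b\eta^2/3)$. Hence $\eta^{-2}$ drops by a constant every two steps. After $|\eta|$ reaches the small constant, the argument in (a) allows only $O(1)$ more flips.

(c) A run from $J$ follows the limit orbit for a bounded number of steps, into a neighborhood of $y^*$ where $F$ is a contraction. It stays there and converges, since the perturbation in (8) tends to zero.

A run of flips avoiding $J$ alternates between two compact intervals, one on each side of $J$, on which $E\ge\theta>1$. Use the coordinate
$$m=\int_0^y\frac{ds}{P(s)}.$$
Take two such runs that start on the same side with equal $\lambda$. By the mean value theorem, their differences keep $|\Delta\lambda|\le|\Delta m|$, while $|\Delta m|$ grows by a factor $\theta-o(1)>1$ per step. So the runs coincide. Each line $\lambda=\text{const}$ thus contains at most two such initial points. ∎

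### A.3 An invariant family of curves

For $p<3$, call every visit to $\Sigma$ a *renewal*. For $p\ge3$, a renewal is a visit to $\Sigma$ directly after a drift.

Let $X=(m,\lambda)$, and let $\|\cdot\|$ be the maximum norm. A parametrized $C^2$ curve is *regular* at a point if
$$\dot m\ne0,\qquad|\dot\lambda|\le K_1|\dot m|,\qquad\|\ddot X\|\le K_2\dot m^2.$$

**Lemma 10.** *The constants $K_1,K_2,c_0$ can be chosen so that the following holds. Suppose a curve is regular at a point of $\Sigma$ whose run has a next renewal. Then its image is regular at that renewal, and also at the start of the last flip before it.*

*Proof.* For a small $\varepsilon$ chosen below, split the run into blocks of three kinds.

- (A) A return starting at $y\le\varepsilon$.
- (B) Only for $p=3$: starting at $|\eta|\le\varepsilon$, double steps until $|\eta|$ exceeds a small fixed $\eta_0$.
- (C) Any other single step.

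Let $\delta$ be the initial value of $y$ in (A), or of $|\eta|$ in (B). We first find $\varepsilon_1,C_1$, independent of $K_1,K_2,\varepsilon$, with the following property. If $\dot m\neq0$, $\delta\le\varepsilon_1$, $\delta|\dot\lambda|\le\varepsilon_1|\dot m|$ and $\|\ddot X\|\le K\dot m^2$ at the start of such a block, then at its end
$$\dot m\ne0,\qquad|\dot\lambda|\le C_1|\dot m|,\qquad\|\ddot X\|\le C_1(1+K\delta)\dot m^2. \tag{13}$$

*Blocks (A).* Use $W=(\log\rho,\lambda)$ and $\chi=\log y=\log\rho-\lambda/q$. Rescale the parameter so that $\dot\chi=-1/\nu$ initially. Then $\dot\lambda=O(\varepsilon_1)$ and $\|\ddot W\|\le C(1+K\delta)$. By (5), the flip is
$$W^+=(\lambda/q-\nu\chi,\ \lambda)+O_2(z+c).$$
So the tangent vector becomes $(1,0)+O(\varepsilon_1+c_0)$.

Fix a large $Z$, and consider the drifts that start with $z\ge Z$. There is at least one when $\varepsilon_1$ is small. By (7), each has the form
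$$W^+=(\log g(\rho),\ \lambda+\log k(\rho))+O_2(c+1/z).$$
The main term has Jacobian
$$M(\rho)=\begin{pmatrix}\rho g'/g&0\\ \rho k'/k&1\end{pmatrix}.$$

The first drift has bounded first and second derivatives, by (6). Each later one has $\rho\le1$, hence $c\le1/z$, and is a translation up to $O_2(\rho^q+1/z)$. Both $\sum\rho^q$ and $\sum1/z$ over these later drifts are dominated by geometric series, and the second is $O(1/Z)$. Consequently the composition has uniformly bounded first and second derivatives. Its Jacobian is the product of the matrices $M(\rho_i)$, up to $O(c_0+1/Z)$.

This product sends $(1,0)$ to a vector $(w_1,w_2)$. Since $g'>0\ge k'$,
$$w_1\ge C^{-1}\rho_1g'(\rho_1)/g(\rho_1),\qquad w_2\le\rho_1k'(\rho_1)/k(\rho_1)\le0.$$
The function $\rho g'/g-\rho k'/k$ is positive and tends to $1$ at both $0$ and $\infty$. Hence $w_1-w_2/q\ge1/C$.

Choose $Z$ large, and then $\varepsilon_1$ and $c_0$ small. After these drifts we have $z\in[Z/C,Z]$ and
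$$\dot\chi\ge1/C,\qquad\|\dot W\|\le C,\qquad\|\ddot W\|\le C(1+K\delta).$$
By (9), boundedly many drifts remain, and they start in a compact range of $y$. Formula (8) and $F'\ne0$ now give (13).

*Blocks (B).* A drift occurs later, so Lemma 9(b) gives $c<b\eta^2$ throughout the block. In the coordinates $W=(\log|\eta|,10\lambda)$, formula (12) reads
$$W^{++}=W+\bigl(b\eta^2-\tfrac32c,\ 0\bigr)+O_2(|\eta|^{8/3}).$$
For small $\eta_0$, its Jacobian has norm at most $1+2.2b\eta^2$. It preserves the cone $|\dot W_2|\le|\dot W_1|$, and on that cone it multiplies $|\dot W_1|$ by at least $1+1.8b\eta^2$. Its second derivatives are $O(\eta^2)$. Therefore $Q=\|\ddot W\|/\dot W_1^2$ satisfies
$$Q^{++}\le(1-b\eta^2)Q+C\eta^2\le\max\{Q,C/b\}.$$
Initially the cone condition holds and $Q\le C(1+K\delta)$. At the end $|\eta|\asymp\eta_0$, and changing coordinates back gives (13).

Now set $K_1=C_1\ge1$. Choose $\varepsilon<\eta_0$ with $K_1\varepsilon\le\varepsilon_1$ and $C_1\varepsilon\le1/2$. Then blocks (A) and (B) preserve regularity whenever $K_2\ge2C_1$.

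*Blocks (C).* These start in a compact range of $y$ on which $E\ge\theta>1$. For $p\le3$ this follows from Lemma 2. For $p>3$ it follows from Lemma 8, since the flips avoid $J$ by Lemma 9(c).

The coordinate $m$ extends to an odd $C^2$ function of $y$. By (8), the step is $C^2$-close to $(\pm\hat F(m),\lambda)$, where $\hat F$ is $F$ written in the coordinate $m$ and $|\hat F'|=E$. Thus, as $c_0\to0$,
$$|\dot m^+|\ge(E-o(1))|\dot m|,\quad|\dot\lambda^+|\le(K_1+o(1))|\dot m|,\quad\|\ddot X^+\|\le(EK_2+C+o(1))\dot m^2.$$
Regularity is preserved if $K_2(\theta^2-\theta)>C$ and $c_0$ is small.

Both times named in the lemma are block boundaries, because every flip in a block (B) is followed by another flip. ∎

Call a curve in $\Sigma$ *standard* if it is regular everywhere, $y\to0$ at one end, and $\beta/u\to1$ at the other. The segments $\lambda=\text{const}$, parametrized by $m$, are standard.

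On a standard curve, both $\log|\dot m|$ and $\lambda$ are uniformly Lipschitz functions of $m$. So, for a uniformly random parameter,
$$y\text{ has density}\asymp1\text{ on its range }(0,\,p^{1/q}+o(1)),\qquad\sup c\le C\inf c. \tag{14}$$

**Proposition 11.** *On a standard curve, the parameters with a next renewal form countably many open intervals. At that renewal, each interval is mapped onto a standard curve. If $Y$ is the value of $y$ at the last flip before the renewal, then the probability that the renewal occurs and $Y\le\delta$ is at most $C\delta$.*

*Proof.* Fix the sequence of flips and drifts up to the renewal, and let $n$ be its length. The corresponding parameter set is open. Consider one of its components. The image of this component is regular by Lemma 10.

On the component, $y_i$ is bounded below for all $i<n$. For drifts this follows from (9), or from $\rho>1$. For flips it follows from Lemma 7, since the number of drifts is fixed. Hence the states $0,\dots,n$ extend continuously to the endpoints of the component.

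At an endpoint, $\beta_i=u_i$ for some $i\le n$. This forces $y_{i+1}=0$, so $i\ge n-1$. Thus each endpoint has either $y_n=0$ or $\beta_n=u_n$. Along a regular curve in $\Sigma$, both $y$ and $\beta/u$ are strictly monotone, the latter by (10). So the two endpoints are of different types, and the image is standard.

For $p<3$, the bound on $Y$ is (14). For $p\ge3$, consider a component of the parameters with exactly $j$ initial flips followed by a drift. Its image at time $j-1$ is regular. The same endpoint argument shows that each end has $y_{j-1}=0$ or $\beta_j=u_j$. In the second case $y_{j-1}\ge1/C$.

If the image contains values of $y$ below a sufficiently small constant, it therefore covers $(0,1/C)$. As in (14), $Y$ then has bounded conditional density on the component. Summing over components proves the bound. ∎

### A.4 Proof of Theorem 3

By Lemma 6, it suffices to prove the almost-everywhere claims on $\Sigma$. Let $\mathcal Z$ consist of the terminating initial points and, for $p>3$, all points whose runs meet the null set in Lemma 9(c). Then $\mathcal Z$ is null. By Fubini's theorem, it meets almost every segment $\lambda=\text{const}$ in a null set.

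Choose the initial point uniformly on such a segment, and count time zero as renewal zero. Let $\mathcal F_n$ be generated by the parameter intervals obtained by applying Proposition 11 $n$ times. Conditionally on $\mathcal F_n$, the state at the $n$-th renewal, if there is one, satisfies (14).

Write $c_{(n)}$ for its value of $c$, and $\bar c_n\asymp c_{(n)}$ for the supremum of $c$ on its curve. Put $\bar c_n=0$ if there is no $n$-th renewal. Let $\Delta_n=\log(c_{(n)}/c_{(n+1)})$ if renewal $n+1$ exists, and $\Delta_n=0$ otherwise.

**Part (i).** By Lemma 9, a run outside $\mathcal Z$ with finitely many renewals has $y_t\to y^*$, and so satisfies (3). It remains to show that there are almost surely finitely many renewals.

For $p>3$, each renewal lands in $J$ with conditional probability at least $1/C$. It is then the last one, which proves the claim.

Let $p=3$. By Lemma 9(b) and (14), renewal $n$ is the last one with conditional probability at least $\sqrt{\bar c_n}/C$. These events are disjoint, so
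$$\sum_n\mathbb E\sqrt{\bar c_n}\le C. \tag{15}$$

The event $b\eta^2<3c$ at renewal $n$ has conditional probability $O(\sqrt{\bar c_n})$. Outside this event, Lemmas 9(b) and 7 give
$$\Delta_n\le C\bar c_n^{4/3}\bigl(\eta^{-2}+Y^{-1}\bigr).$$
Integrating with (14) and Proposition 11,
$$\mathbb E[\min\{1,\Delta_n\}\mid\mathcal F_n]\le C\Bigl(\bar c_n^{1/2}+\bar c_n^{5/6}+\bar c_n^{4/3}\log\frac1{\bar c_n}\Bigr)\le C\sqrt{\bar c_n}.$$
By (15), $\sum_n\Delta_n<\infty$ almost surely. Infinitely many renewals would then contradict $c_t\to0$.

**Part (ii).** Here there are almost surely infinitely many renewals. Put $a=1/(q\nu)=2/\alpha<2$ and $V_n=c_{(n)}^{-a}$. In Lemma 7 we have $r=(V_ny)^{-\nu}$.

*Lower bound.* By (11),
$$V_{n+1}-V_n=V_n\bigl(e^{a\Delta_n}-1\bigr)\le CV_n\min\{r^2,r^a\}.$$
Using (14) and substituting $s=\bar c_n^{-a}y$,
$$\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]\le C\int_0^\infty\min\{s^{-2\nu},s^{-1/q}\}\,ds.$$
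The integral is finite because $1/q<1<2\nu$. Hence $\mathbb EV_n\le V_0+Cn$.

Renewal $T$ occurs no earlier than time $T$, and $h\ge c^2/2$ on $\Sigma$. So $h_T\ge V_T^{-\alpha}/2$. For $L\ge1$, Markov's inequality gives
$$\mathbb P\bigl(h_T<(TL)^{-\alpha}\bigr)\le C(1+V_0)/L. \tag{16}$$

*Upper bound.* Consider the indices $n$ with $e^{-i-1}<\bar c_n\le e^{-i}$. By (11), $\Delta_n\ge1$ whenever $y\le e^{-ai}/C$. This event has conditional probability at least $e^{-ai}/C$. Since $c$ decreases and $c_{(n)}\asymp\bar c_n$, it can occur only $O(1)$ times among these indices. Their expected number is therefore at most $Ce^{ai}$.

By Lemma 7 and (14), the conditional expected length of a return is $O(1)$. Since $h\le c^2$, summing over $i$ shows that the expected time to reach $h\le\varepsilon$ is at most $C\varepsilon^{-1/\alpha}$. Thus
$$\mathbb P\bigl(h_T>(T/L)^{-\alpha}\bigr)\le C/L. \tag{17}$$

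Apply (16) and (17) with $T=2^j$ and $L=j^{3/2}$. The Borel–Cantelli lemma and monotonicity of $h_T$ give the almost-everywhere bounds.

The same two estimates show that $\{\log(T^\alpha h_T)\}_{T\ge1}$ is tight on almost every segment. By dominated convergence it is tight under normalized Lebesgue measure on $\Sigma$, and therefore under every absolutely continuous distribution on $\Sigma$.

For a general initial density, Lemma 6 shows that the first entry into $\Sigma$ occurs at a finite time and has an absolutely continuous law. Since $h_T$ is monotone and almost surely positive, this random delay preserves tightness.

**Part (iii).** We have $F'(y^*)<-1$. Fix a small $\delta>0$. By (8), for small $c$, a step maps any arc crossing the strip $|y-y^*|\le\delta$ to an arc that crosses it again. Starting from a segment $\lambda=\text{const}$, we obtain nested compact subarcs whose points remain in the strip for $1,2,\dots$ steps. A point in their intersection makes only flips. Lemma 9(a) and (3) finish the proof. ∎

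### A.5 Proof of Theorem 4

We use the following criterion. Let $U$ be orthogonal with $N\circ U=N$. Suppose that $U\Phi(\bar y)=\bar y\ne0$, that $N$ is $C^2$ near $\bar y$, and that $U\,D\Phi(\bar y)$ has spectral radius below $1$. Then an open set of initial points in $\mathcal C_N$ satisfies
$$h_T\sim\bigl(|\Phi(\bar y)-\bar y|^2\,T/q\bigr)^{-q}. \tag{18}$$

To prove this, choose a norm and a small ball around $\bar y$ on which $U\Phi$ is a contraction. The points with $y$ in this ball and $c$ small are feasible, because $\mathcal C_N$ contains $e_1$ and a neighborhood of the origin. FW commutes with the symmetry $U$, and $h$ decreases to zero. By Proposition 1, $U^ty_t$ stays in the ball and converges to $\bar y$. Summing (2) gives (18).

To apply the criterion, let $\Pi$ be the orthogonal projection onto $\nabla P$, and put $S=P\,\nabla^2P/|\nabla P|^2$. Differentiation and Euler's identities give
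$$D\Phi=I-\Pi+(2\Pi-I)S,\qquad\langle\nabla P,y\rangle=N^q,\qquad Sy=\nu\,(y-\Phi(y)). \tag{19}$$
In both parts we take $N(\bar y)^q=p/(p+1)$, so that $P(\bar y)=2N(\bar y)^q$.

**Part (i).** Let $\bar y=(1,1/\sqrt3)$. Intersect the disc of radius $3$ centered at $(-2,1/\sqrt3)$ with its rotations about the origin by $\pm120^\circ$. The origin is interior to the intersection. The point $\bar y$ lies on the first circle. Its distances to the other two centers are $1$ and $\sqrt7$, so it is interior to those discs.

Round the corners by taking the union $K$ of all discs of a small fixed radius contained in the intersection. Then $K$ is a convex body with $C^{1,1}$ boundary and threefold rotational symmetry, and it is unchanged near $\bar y$. Define $N$ by $K=\{N^q\le p/(p+1)\}$.

We check that $\mathcal C_N$ is $p$-uniformly convex. The gradient of $\sigma$ is $\nu$-Hölder near the unit sphere. Hence $\sigma(n+w)+\sigma(n-w)\le2\sigma(n)+C|w|^q$ for unit $n$ and all $w$. For $x,x'\in\mathcal C_N$, it follows that
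$$\langle n,x+x'\rangle\le2\sigma(n)-\sup_w\bigl(\langle w,x-x'\rangle-C|w|^q\bigr)=2\sigma(n)-C'|x-x'|^p$$
with $C'>0$. Thus $\mathcal C_N$ contains the ball of radius $C'|x-x'|^p/2$ around the midpoint of $x$ and $x'$. Convexity gives the required balls along the whole segment.

At $\bar y$, the outer normal of $K$ is $(1,0)$ and the curvature is $1/3$. By (19), the Newton step has length $P/|\nabla P|=2$. So $\Phi(\bar y)=(-1,1/\sqrt3)$, and the rotation $U$ by $-120^\circ$ maps this point back to $\bar y$.

The entry $S_{22}$ equals the step length times the curvature, which is $2/3$. The relation $S\bar y=(2\nu,0)$ determines the other entries. Hence
$$D\Phi(\bar y)=\begin{pmatrix}2\nu+\frac29&-\frac2{3\sqrt3}\\[2pt] \frac2{3\sqrt3}&\frac13\end{pmatrix},\qquad\det(U\,D\Phi)=\frac{2\nu}3+\frac29,\qquad\operatorname{tr}(U\,D\Phi)=\frac7{18}-\nu.$$For $0<\nu\le1$, the determinant lies in $(0,8/9]$ and the trace lies in $(-1,1)$. Both eigenvalues therefore have modulus below $1$, and (18) gives the claim.

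**Part (ii).** Take $N=\|\cdot\|_q$, $U=-I$, and $\bar y$ proportional to $(1,\dots,1)$. Then $\Phi(\bar y)=-\bar y$ and $S=2\nu I$. By (19), the eigenvalues of $D\Phi(\bar y)$ belong to $\{2\nu,\,1-2\nu\}$, and both values lie in $(0,1)$ for $p>3$. Finally,
$$|\Phi(\bar y)-\bar y|^2=4\,(d-1)^{1-2/q}\,(y^*)^2.$$
So (18) gives the constant $(d-1)^{2-q}A_p=(d-1)^{(p-2)/(p-1)}A_p$. ∎
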